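# Gap-Free Online Learning for Shortest Path and Backpressure Routing in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive routing in a multihop wireless network whose link states have unknown distributions. In joint shortest path and backpressure routing, a path is judged by $K$ times its mean cost plus the backlog of the queue to which that cost is quantized. The learner observes end-to-end costs and competes with a genie that knows all the means. Amar and Cohen stated a gap-dependent logarithmic regret bound for this problem. The criterion is discontinuous in the unknown means, and we show that with a fixed quantizer every policy has linear worst-case regret, even when the gaps are large. We develop the Safe Probing for Shortest path and Backpressure (SPSB) algorithm. If the quantizer is shifted by one random offset, its regret after $n\ge |V|$ slots is $\widetilde O\big(M(K+BM)L\sqrt{n/|V|}\big)$, for all link distributions and all adaptive queue processes. Here $M$ is the number of queues, $B$ bounds their differences, $L$ is the dimension of the path space, and $|V|$ is the number of nodes. The genie may use every path, yet the bound involves neither gaps nor the number of paths. For sparse networks with $B\ge K$ and $M=O(|V|)$, we prove a lower bound that matches it up to logarithmic factors. The same algorithm has logarithmic regret on every fixed instance whose path means avoid the thresholds.

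## I. Introduction

Wireless routers must often choose paths before they know how good the links are. Link quality varies with fading and with the activity of other users, and its statistics must be learned from the traffic itself. Routes must also spread the load, so the best path changes as queues fill and drain.

Our setting is that of Amar and Cohen [1]. Time is slotted, each link has a random cost with an unknown distribution, and an acknowledgment reports the total cost of the path that was used. The source keeps one queue for each quantized cost level. The aim is to choose paths almost as well as a genie that knows the mean costs and sees the same queues.

### A. Routing with Known Link States

Backpressure routing [3] supports the full capacity region, but it can send packets on long detours. Ying, Shakkottai, Reddy and Liu [2] combined it with shortest path routing. They keep separate queues for different path lengths and inject traffic where a weighted sum of length and backlog is smallest. This rule is the benchmark in [1] and here.

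### B. Learning to Route under Unknown Link States

Learning one fixed shortest path has been studied through barycentric spanners [4], [5] and through confidence bounds [6], [7]. Chadaga and Modiano [8] obtained $O(\sqrt n\log n)$ regret in queueing networks with per-link feedback. Their criterion, total cost plus a terminal backlog penalty, differs from the one considered here.

The closest work is [1], which introduced the OLSB algorithm. Its Theorem 1 states the regret bound

$$
8\sum_{i:\Delta_i^{\min}\ne0}\frac{\Psi_i\ln n}{(\Delta_i^{\min})^2}+(L-1)\Big(1+\frac{\pi^2}{3}\Big)\sum_{i=1}^L\Psi_i . \tag{1}
$$

Here $i$ ranges over a spanner of $L$ paths, and $\Psi_i$ and $\Delta_i^{\min}$ are differences between weighted sums of mean costs and mean queue lengths. Two questions remain. First, OLSB selects spanner paths only, whereas the regret is defined against all paths. Second, an arbitrarily small error in a mean can assign a path to the wrong queue, and (1) does not account for this.

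If the queue of each path were known, the problem would be a linear bandit with changing action sets. For such bandits there are worst-case bounds [9], [10] and, for i.i.d. contexts, asymptotically optimal algorithms [11]. Here the loss is a discontinuous, nonmonotone function of the unknown mean. This excludes those results, as well as generalized linear bandits [12]. Safe linear bandits [13] also face an unknown boundary, but rely on a convex action set and a known safe action.

### C. Main Results

On the algorithmic side, SPSB runs one learner for each cost level. A path whose level is uncertain is expensive to try, because it may belong to a long queue. The learner estimates such paths indirectly, through linear combinations of paths already known to lie in the level.

On the analytical side, we prove three results.

1. With a randomly shifted quantizer, SPSB has $\widetilde O(\sqrt n)$ regret against the all-path genie, with no separation assumption (Theorem 1). To our knowledge this is the first gap-free bound for the problem.
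2. With any fixed quantizer, SPSB has $O(\log n)$ regret against the same genie when the path means avoid the thresholds and the queue differences are bounded (Theorem 2).
3. Without the shift, the worst-case regret of every policy is linear. With it, Theorem 1 is optimal on sparse networks up to logarithmic factors, jointly in the horizon, the network size, the number of queues and their imbalance (Theorem 3).

The main new step is Lemma 4. It shows that, on average over the position of a threshold, the paths near it can be estimated from slightly costlier paths, at about the price one would pay if the loss were Lipschitz.

Several tools are borrowed. Phased elimination is standard [14]. Sampling one set of actions to estimate another appears in [15], and regret-weighted designs appear in [16]. Random shifts go back at least to [17], and smoothing of discontinuities in online learning is studied in [18]. Lemma 1 is the pseudo-determinant argument of Woodruff and Yasuda [19]. Lemma 2 is a chaining argument, and Theorem 3(b) uses Assouad's method.

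### D. Organization

Section II defines the model and Section III the algorithm. Section IV states the bounds, and Section V concludes. All proofs are in the Appendix.

## II. System Model and Problem Statement

Let $G=(V,E)$ be a directed graph and fix one flow. Let $\mathcal P$ be any nonempty family of loop-free paths from its source to its destination, for example all of them. Write $x_p\in\{0,1\}^E$ for the incidence vector of $p$, and $L\le|E|$ for the dimension of the span of these vectors. Thus $L$ is the size of a barycentric spanner.

The link weights $w_e(t)\in[0,1]$ are i.i.d. over time. The cost of a path and its mean are

$$
X_p(t)=\frac1{|V|}\sum_{e\in p}w_e(t),\qquad \mu_p=\mathbb E X_p(t)\in[0,1].
$$

If the links are independent, as in [1], Hoeffding's lemma shows that $X_p(t)-\mu_p$ is $\sigma$-sub-Gaussian with $\sigma=1/(2\sqrt{|V|})$. Our upper bounds also hold for dependent links, with $\sigma=1/2$.

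A *quantizer* consists of thresholds $C_0<\dots<C_M$ with $M\ge 2$, $-1\le C_0\le0$ and $1<C_M\le2$. *Level* $j$ is the interval $[C_j,C_{j+1})$, and $m(z)$ is the index of the level containing $z$. The thresholds are design parameters. The *shifted quantizer* is

$$
C_j=(j-U)W,\qquad W=\frac1{M-1},\qquad U\sim\mathrm{Unif}(0,1). \tag{2}
$$

The offset $U$ is drawn once and may be public. The link distributions do not depend on it.

In slot $t$ the source sees its queue lengths $Q_0(t),\dots,Q_{M-1}(t)$, selects a path $p_t$, and observes $X_{p_t}(t)$. As in the analysis of [1], this observation concerns the selected path and is available before the next decision. The queue lengths may depend arbitrarily on $U$ and on the past, including earlier decisions and weights. We require only that the weights in slot $t$ be independent of the past, of $Q(t)$ and of $p_t$. Arrivals, other flows and backpressure forwarding enter the analysis only through $Q(t)$.

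For a parameter $K>0$, the loss and the regret are

$$
f_t(p)=K\mu_p+Q_{m(\mu_p)}(t),\qquad
R_n=\mathbb E\sum_{t=1}^n\Big(f_t(p_t)-\min_{p\in\mathcal P}f_t(p)\Big). \tag{3}
$$

The learner and the genie share the quantizer and the queue states. The definition in [1] displays realized costs in the first term. Its proof replaces them by means, which is the form used in (3).

Let $\operatorname{sp}(t)=\max_jQ_j(t)-\min_jQ_j(t)$. For $B\ge0$, put

$$
\Xi_n(B)=\mathbb E\sum_{t=1}^n(\operatorname{sp}(t)-B)^+ .
$$

This term vanishes if the queues never differ by more than $B$. The algorithm does not use $B$. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ in formal statements and proofs hide absolute constants only.

## III. The Safe Probing for Shortest Path and Backpressure (SPSB) Algorithm

The algorithm restarts in epochs of lengths $H=2^{2^i}$, $i=0,1,\dots$. In an epoch of length $H$ it uses the confidence parameter $\ell=2\ln H\geq 1$.

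### A. Preprocessing

For a set $T$ of paths, define

$$
\mathcal E(T)=\Big\{\sum_{r\in T}\alpha_rx_r:\ \|\alpha\|_2\le1\Big\}.
$$

To *scan* a list of paths, go through it in order and keep $p$ if $x_p\notin\mathcal E(T)$, where $T$ is the set kept so far. The final set $T$ is a *cover* of the list: every listed path has its vector in $\mathcal E(T)$. By Lemma 1, a cover has at most

$$
J=2L\log_2(2L|V|)
$$

elements.

A *design* is a vector $N=(N_p)_{p\in\mathcal P}$ of sample counts. Let $\Gamma=\sum_pN_px_px_p^\top$. Write $\Gamma^+$ for its pseudoinverse and $\Gamma^{+/2}$ for the square root of $\Gamma^+$, and put $y_p=\Gamma^{+/2}x_p$. The uncertainty that $N$ leaves on a set $S$ of paths is

$$
\omega(N,S)=\min\big\{\operatorname{tr}\Sigma+\ell\|\Sigma\|:\ \Sigma\succeq 0,\ \ \Sigma\succeq y_py_p^\top\ \text{for all }p\in S\big\}, \tag{4}
$$

where $\|\Sigma\|$ is the operator norm. We set $\omega(N,S)=\infty$ if some $x_p$ with $p\in S$ lies outside the range of $\Gamma$. Adding feasible matrices shows that $\omega(N,S\cup S')\le\omega(N,S)+\omega(N,S')$.

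For an accuracy $\varepsilon$, put

$$
\eta=\frac{\varepsilon^2}{48\sigma^2},\qquad \lambda=\frac{2J(L+\ell)}{\eta}.
$$

A design is *admissible* for $S$ if $\omega(N,S)\le\eta$ and $\sum_pN_p\ge\lambda$. The *plain design* on a nonempty set $S$ takes a cover $T\subseteq S$ and samples each of its paths $\lceil\lambda/|T|\rceil$ times. It has at most $\lambda+J$ samples, and it is admissible by Lemma 2.

### B. Learning a cost level

Consider a level $I=[c,c+W)$, where $W$ denotes its width. Its learner keeps an interval $[a_p,b_p]$ for each path, together with a set $\mathcal A$ of *active* paths. Initially all intervals are $[0,1]$ and $\mathcal A=\mathcal P$. A path, active or not, is *safe* if $[a_p,b_p]\subseteq I$.

The learner works in phases with accuracies $\varepsilon=1,\frac12,\frac14,\dots$. Each phase has four steps.

1. **Prune.** Let $\bar g$ be the least $b_p$ over safe paths, or $\infty$ if there are none. Remove from $\mathcal A$ every path whose interval misses $I$ or has $a_p>\bar g+\varepsilon$. Its interval is frozen from then on. If $\mathcal A$ is empty, close the level.

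2. **Price.** Define the index of the level and the price of each $p\in\mathcal P$ by
$$
g=\max\Big\{c,\ \min_{p\in\mathcal A}a_p\Big\},\qquad
\pi_p=(b_p-g)^++W\,\mathbf 1\{p\text{ is not safe}\}. \tag{5}
$$

3. **Plan.** If all active paths are safe, use the plain design on $\mathcal A$. Otherwise, use a design that is admissible for $\mathcal A$ and has the least total price $\sum_pN_p\pi_p$. This design may sample inactive paths.

4. **Update.** Collect the planned samples in a fixed order. If they are $Y_1,Y_2,\dots$, on paths $r_1,r_2,\dots$, put $\hat\mu_p=x_p^\top\Gamma^+\sum_ix_{r_i}Y_i$. Replace the interval of each active path by $[\hat\mu_p-\varepsilon/4,\hat\mu_p+\varepsilon/4]$.

The minimum in Step 3 is attained, because only finitely many total prices lie below any given bound.

To see why inactive paths are useful, suppose that the uncertain paths were sampled directly. Reaching accuracy $\varepsilon$ could cost about $B/\varepsilon^2$, while stopping at that accuracy could cost about $Kn\varepsilon$. These terms balance at order $n^{2/3}$. Step 3 avoids the first cost whenever safe paths carry the same information.

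### C. Packet arrival at the source node

The queues decide which learner is advanced in each slot.

> **Algorithm 1: The SPSB Algorithm**
>
> **Initialize:** At the start of each epoch, reset all $M$ learners and plan their first phases.
>
> In each slot $t$:
>
> **Step 1:** Among the open levels, choose $j$ minimizing $Kg_j+Q_j(t)$, where $g_j$ is the index (5) of level $j$. If no level is open, use an arbitrary path and skip Steps 2 and 3.
>
> **Step 2:** Transmit on the next path in the design of level $j$, and record its cost.
>
> **Step 3:** If that design is complete, update the intervals of level $j$ and plan its next phase.

### D. Complexity Analysis

An ordinary slot takes $O(M)$ operations. Each learner plans $O(\ln(n|V|))$ phases per epoch. Planning goes through the list of paths and may solve an integer program, and we do not claim that it takes polynomial time.

The all-path genie itself solves an NP-hard problem. On a series of two-way choices, deciding whether the cheapest path at or above a threshold lies exactly on it is Subset Sum.

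## IV. Performance Analysis

Our main theorem requires no separation between path means, or between means and thresholds.

**Theorem 1.** *Use the shifted quantizer (2), and include $U$ in all expectations. For every network, all link distributions, every queue process, every $B\ge0$ and every $n\ge2$, SPSB satisfies*

$$
R_n\le O\Big(M(K+BM)\,L\,(\sigma\sqrt n+1)\ln^6(n|V|)\Big)+\Xi_n(B).
$$

The next theorem concerns a fixed quantizer. Let $\delta$ be the minimum of $1$, the widths of the levels, and the distances $|\mu_p-C_j|$. Let $\Delta>0$ be a lower bound on the positive values that $f_t(p)-\min_rf_t(r)$ can take. Such a bound always exists when queue lengths are integers.

**Theorem 2.** *For any fixed quantizer with $\delta>0$, every queue process, every $B\ge0$ and every $n\ge16$, SPSB satisfies*

$$
R_n\le O\bigg(MJ\Big(\sigma^2\ln n+(1+\sigma^2L)\ln\ln n\Big)\Big(\frac{K^2}{\Delta}+\frac{K+B}{\delta^2}\Big)\bigg)+\Xi_n(B).
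$$

With independent links and $M\le|V|$, the coefficient of $\ln n$ is $O\big(L\ln|V|\,(K^2/\Delta+(K+B)/\delta^2)\big)$. It is linear in the spanner size up to a logarithm, although the genie uses all paths. Since $\delta$ and $\Delta$ can be exponentially small in the network size, Theorem 1 is needed for a guarantee at polynomial horizons.

Unbounded queues with light tails cost one more logarithmic factor in both theorems. Indeed, if $\mathbb Ee^{\zeta\operatorname{sp}(t)}\le A$ for all $t$, then $B=\zeta^{-1}\ln n$ gives $\Xi_n(B)\le A/\zeta$.

The last theorem gives lower bounds. They use independent links and queue vectors that are constant in time, with entries in $\{0,B\}$.

**Theorem 3.** *Let $B\ge K$.*

*(a) Fix a quantizer with $C_1\in(0,1)$. There is a network with two paths such that, for every policy and every $n$, some instance has gap $\Delta\in[B/2,B]$ and $R_n\ge Bn/3$.*

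*(b) Use the shifted quantizer, and let $2\le M\le D$. There is a network with $4D+2$ nodes and at most $6D$ links with the following property. For every policy and every $n$, there are link distributions, and a queue vector depending only on $U$, such that*

$$
R_n=\Omega\Big(B\min\big\{n,\ M^2\sqrt{Dn}\big\}\Big).
$$

For networks of the size in part (b), Theorem 1 and the trivial bound $(K+B)n$ give the same expression up to logarithmic factors. The minimax regret over these networks is therefore

$$
\widetilde\Theta\Big(B\min\big\{n,\ M^2\sqrt{|V|\,n}\big\}\Big).
$$

Part (a) shows that a fixed quantizer forces some dependence on $\delta$. It also bears on (1). In these instances $|\Psi_i|=|\Delta_i^{\min}|=\Delta$, so (1) is at most $32\ln n/B+9B$, even with $|\Psi_i|$ in place of $\Psi_i$. Hence no policy satisfies (1) for the regret (3) over all queue processes with the given means.

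The proofs are given in the Appendix.

## V. Conclusion

Quantizing unknown costs into queues makes the worst-case regret of every policy linear. One random offset removes this obstruction. With it, SPSB attains the minimax regret on sparse networks up to logarithmic factors, against a genie that uses all paths. It also has logarithmic regret on separated instances with bounded queue differences.

Polynomial-time planning remains open, as do the exact rates for dense networks and for $B<K$. As in [1], the regret compares decisions at the same queue states, so our results do not by themselves establish queue stability.

## VI. Appendix

### A. Covers and designs

**Lemma 1.** *A scan keeps at most $J$ paths.*

*Proof.* Let $\Lambda=\sum_{r\in T}x_rx_r^\top$, where $T$ is the set kept so far. Let $\det_+\Lambda$ be the product of its positive eigenvalues, with $\det_+0=1$. Consider the next kept vector $x$.

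- If $x$ is outside the range of $\Lambda$, then $\det_+\Lambda$ is multiplied by the squared distance from $x$ to that range. There are at most $L$ such steps. The product of their factors is the Gram determinant of linearly independent integer vectors, so it is at least $1$.
- Otherwise $x^\top\Lambda^+x>1$, because $x\notin\mathcal E(T)$. The determinant is multiplied by $1+x^\top\Lambda^+x>2$.

If $k\geq1$ paths are kept, then $2^{k-L}\le\det_+\Lambda\le(k|V|)^L$. Thus $y=k/L$ satisfies $y\le\log_2(2L|V|)+\log_2y$. For $y\ge4$ we have $\log_2y\le y/2$, and hence $k\le J$. For $y<4$ the claim follows from $J\ge4L$. ∎

**Lemma 2.** *Let $S,T_1,\dots,T_q$ be sets of paths, and let $F_0\supseteq F_1\supseteq\dots\supseteq F_q=\{0\}$ be subspaces. Suppose that for all $p\in S$,*

$$
x_p\in F_0\qquad\text{and}\qquad x_p\in F_k+\mathcal E(T_k)\quad(1\le k\le q).
$$

*Let $\mathcal K=\{k\ge1:F_{k-1}\ne\{0\}\}$. If $N_r\ge\nu_k>0$ for all $k\in\mathcal K$ and $r\in T_k$, then*

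$$
\omega(N,S)\le q\sum_{k\in\mathcal K}\frac{\dim F_{k-1}+\ell}{\nu_k}.
$$

*Proof.* We may assume that $S$ is nonempty. The largest $k\in\mathcal K$ has $F_k=\{0\}$, so every $x_p$ with $p\in S$ lies in the range of $\Gamma$.

Let $P_k$ be the orthogonal projection onto the orthogonal complement of $\Gamma^{+/2}F_k$ within $\Gamma^{+/2}F_{k-1}$. Then $y_p=\sum_{k\in\mathcal K}P_ky_p$.

Since $\Gamma\succeq\nu_k\sum_{r\in T_k}x_rx_r^\top$, the map $\Gamma^{+/2}$ sends $\mathcal E(T_k)$ into the ball of radius $\nu_k^{-1/2}$. Also, $P_k$ vanishes on $\Gamma^{+/2}F_k$. Hence $\|P_ky_p\|^2\le1/\nu_k$. By Cauchy–Schwarz, for every vector $v$,

$$
\langle y_p,v\rangle^2\le q\sum_{k\in\mathcal K}\frac{\|P_kv\|^2}{\nu_k}.
$$

Therefore $\Sigma=q\sum_{k\in\mathcal K}P_k/\nu_k$ is feasible in (4). The bound follows because $P_k$ has rank at most $\dim F_{k-1}$. ∎

Taking $q=1$ and $\nu_1=\lambda/J$ shows that any design containing the plain design on $S$ has $\omega(N,S)\le\eta/2$.

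### B. Regret within an epoch

Fix the quantizer and an epoch of length $H$. Call the epoch *good* if every interval computed in it contains the corresponding mean.

**Lemma 3.** *The epoch is good with probability at least $1-1/H$.*

*Proof.* We use the following inequality of Hsu, Kakade and Zhang [20, Theorem 2.1]. If $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, and $\Sigma\succeq0$, then with probability at least $1-e^{-\ell}$,

$$
\xi^\top\Sigma\xi\le\sigma^2\Big(\operatorname{tr}\Sigma+2\sqrt{\ell\operatorname{tr}\Sigma^2}+2\ell\|\Sigma\|\Big).
$$

The right side is at most $3\sigma^2(\operatorname{tr}\Sigma+\ell\|\Sigma\|)$.

Condition on the history just before the first sample of a phase. Its sequence of paths is then fixed. If the phase is never finished, complete it with fictitious independent samples. Each noise term $Y_i-\mu_{r_i}$ is conditionally $\sigma$-sub-Gaussian, whenever it is collected. Hence

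$$
\xi=\Gamma^{+/2}\sum_ix_{r_i}(Y_i-\mu_{r_i})
$$

satisfies the hypothesis above.

Path means are linear in $x_p$, so $\hat\mu_p-\mu_p=\langle y_p,\xi\rangle$ for every active $p$. Take $\Sigma$ optimal in (4). With probability at least $1-e^{-\ell}$, all these errors have squares at most $3\sigma^2\eta=\varepsilon^2/16$. At most $H$ phases receive a sample in the epoch, and $He^{-\ell}=1/H$. ∎

In a good epoch, the following facts hold after pruning at accuracy $\varepsilon$.

**(F1)** *An active path has an interval of length at most $\varepsilon$ that meets $I$. Its price is at most $2W+\varepsilon$.* This follows from the update rule and from $g\ge c$.

**(F2)** *Every cheapest path among those with means in $I$ is active, so $g$ is at most its mean.* Its interval meets $I$, and its mean is at most $\bar g$, so it is never pruned.

**(F3)** *If $c+\varepsilon\le\mu_p<c+W/2$, then $p$ is safe and $b_p\le c+2(\mu_p-c)$.* It suffices to show that $b_p-a_p\le\mu_p-c$. For an active path this is (F1). If $p$ was pruned at accuracy $\varepsilon'$, the reason was $a_p>\bar g+\varepsilon'\ge c+\varepsilon'$. Its frozen interval then has length at most $\varepsilon'<\mu_p-c$.

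**(F4)** *If all active paths are safe, each has price at most $3\varepsilon$.* In this case $\bar g\le g+\varepsilon$, and every active path has $b_p\le\bar g+2\varepsilon$.

Suppose that slot $t$ advances level $j$, of width $W$, and uses path $p$. By (F2) and the choice of $j$, we have $Kg_j+Q_j(t)\le\min_rf_t(r)$. A safe path belongs to level $j$. Therefore

$$
\begin{aligned}
f_t(p)-\min_rf_t(r)&\le K(b_p-g_j)^++\operatorname{sp}(t)\,\mathbf 1\{p\text{ is not safe}\}\\
&\le\Big(K+\frac BW\Big)\pi_p+(\operatorname{sp}(t)-B)^+ .
\end{aligned} \tag{6}
$$

In any slot of any epoch, the regret is at most $K+B+(\operatorname{sp}(t)-B)^+$. The terms $(\operatorname{sp}(t)-B)^+$ add up to $\Xi_n(B)$, and we omit them from now on. By Lemma 3, the event that an epoch is not good contributes at most $K+B$ to the expected regret.

### C. Proof of Theorem 1

Here all levels have the same width $W\le1$.

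**Lemma 4.** *For each accuracy $\varepsilon$ there is a function $\phi_\varepsilon\geq0$ on $[-W,1]$, determined by the path means and the parameters of the algorithm, with the following properties. In a good epoch, the phase with accuracy $\varepsilon$ of the level $[c,c+W)$ has total price at most $\phi_\varepsilon(c)$. Moreover,*

$$
\int_{-W}^1\phi_\varepsilon(c)\,dc=O\Big(\frac{\sigma^2J^2\ell}{\varepsilon}\log_2^3\frac2\varepsilon+J\Big). \tag{7}
$$

*Proof.* Note first that $\varepsilon(\lambda+J)=O(\sigma^2J^2\ell/\varepsilon+J)$. If $\varepsilon>W/8$, then by (F1) the plain design has total price at most $17\varepsilon(\lambda+J)$, which suffices. Assume from now on that $\varepsilon\le W/8$.

*Step 1: Thresholds followed by a large gap are rare.* Let $h(c)$ be the least path mean that is at least $c+\varepsilon$, or $\infty$ if there is none. Put $\rho(c)=\min\{h(c)-c,W\}$, so that $\rho(c)\ge\varepsilon$. Define two subsets of $[-W,1]$:

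$$
\begin{aligned}
\mathcal C_1&=\{c:\text{some path mean lies in }[c-\varepsilon,c+\varepsilon)\},\\
\mathcal C_2&=\{c\notin\mathcal C_1:\ c+W-3\varepsilon\le h(c)\le c+W+\varepsilon\}.
\end{aligned}
$$

For $c\in\mathcal C_1$, let $z$ be the largest mean below $c+\varepsilon$, and let $z^+$ be the next distinct mean, or $\infty$. Then $|c-z|\le\varepsilon$ and $\rho(c)\le\varepsilon+\min\{z^+-z,W\}$. The last minimum, summed over all distinct means $z$, is at most $1+W\le 2$. Hence

$$
\int_{\mathcal C_1}\rho(c)\,dc\le2\varepsilon+2\varepsilon\cdot2=6\varepsilon. \tag{8}
$$

For $c\in\mathcal C_2$, the mean $z=h(c)$ has no other mean in $[z-W/2,z)$. There are at most $3/W$ such means. Each accounts for a set of thresholds of length at most $4\varepsilon$, so

$$
|\mathcal C_2|\le12\varepsilon/W. \tag{9}
$$

*Step 2: Probes at all scales.* Let $s_k=2^k\varepsilon$, and let $q\ge1$ be the largest integer with $s_q\le W/4$. For $1\le k\le q$, put

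$$
\beta_k=s_k\big(\lfloor c/s_k\rfloor+2\big)\in(c+s_k,\ c+2s_k].
$$

Scan the paths with means below $\beta_k$ in nonincreasing order of mean, with a fixed rule for ties. Among the kept paths, let

- $T_k$ consist of those with means at least $c+\varepsilon$;
- $Z_k$ consist of those with means in $[c-\varepsilon,c+\varepsilon)$.

These sets serve only to prove that a cheap design exists. They have three properties.

(i) By (F3), every path in $T_k$ is safe and has price at most $4s_k$.

(ii) If $\mu_p\in[c-\varepsilon,c+\varepsilon)$, then $x_p\in\operatorname{span}(Z_k)+\mathcal E(T_k)$, where the span is that of the incidence vectors. Indeed, $p$ is either kept, or its vector lies in the ellipsoid of the paths kept before it. All those paths belong to $T_k\cup Z_k$.

(iii) We have $\int_{-W}^1|Z_k|\,dc\le6\varepsilon J/s_k$. To see this, let $c$ range over one cell $[is_k,(i+1)s_k)$. The scan is the same throughout the cell, and it keeps at most $J$ paths. Each belongs to $Z_k$ for a set of $c$ of length at most $2\varepsilon$. At most $3/s_k$ cells meet $[-W,1]$.

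Put $d_0=L$ and $d_k=\sum_{i=k}^q|Z_i|$ for $1\le k\le q$. Property (iii), and a direct calculation for $k=1$, give

$$
s_k\int_{-W}^1d_{k-1}\,dc\le24\varepsilon J\qquad(1\le k\le q+1). \tag{10}
$$

Define the sample counts

$$
\nu_k=\Big\lceil\frac{4(q+1)^2\ell\,d_{k-1}}{\eta}\Big\rceil\qquad(1\le k\le q+1).
$$

*Step 3: A cheap admissible design.* We claim that the phase has total price at most

$$
\phi_\varepsilon(c)=(\lambda+J)\Big(3\varepsilon+3W\mathbf 1_{\mathcal C_2}(c)+24\rho(c)\mathbf 1_{\mathcal C_1}(c)\Big)+12J\sum_{k=1}^{q+1}s_k\nu_k . \tag{11}
$$

If all active paths are safe, this follows from (F4). Otherwise the algorithm minimizes the total price, so it suffices to exhibit one admissible design. There are three cases.

*Case A: $c\notin\mathcal C_1$.* Let $p$ be an active path that is not safe. Its interval cannot extend below $c$, since this would put $\mu_p$ in $[c-\varepsilon,c+\varepsilon)$. It therefore contains $c+W$, and $h(c)\le c+W+\varepsilon$.

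Suppose that $h(c)<c+W-3\varepsilon$. A path with mean $h(c)$ is then cheapest in the level. By (F2) and (F1) it is active and safe, so $\bar g\le h(c)+\varepsilon$. This gives $b_p\le h(c)+3\varepsilon<c+W$, a contradiction. Thus $c\in\mathcal C_2$, and the plain design has total price at most $3W(\lambda+J)$.

*Case B: $c\in\mathcal C_1$ and $\rho\ge W/8$.* The plain design has total price at most $3W(\lambda+J)\le24\rho(\lambda+J)$.

*Case C: $c\in\mathcal C_1$ and $\rho<W/8$.* Let $r$ be a path with mean $h(c)=c+\rho$. By (F3), it is safe and $\bar g\le b_r\le c+2\rho$. Every active path therefore has $b_p\le c+4\rho<c+W$. Split the active set into

$$
S^+=\{p\in\mathcal A:\mu_p\ge c+\varepsilon\},\qquad S^-=\mathcal A\setminus S^+ .
$$

The paths in $S^+\cup\{r\}$ are safe and have prices at most $4\rho$. Start with the plain design on this set. It provides at least $\lambda$ samples, at total price at most $4\rho(\lambda+J)$.

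The paths in $S^-$ have means in $[c-\varepsilon,c+\varepsilon)$. Let $T_{q+1}$ be a cover of $S^-$. Its paths have prices at most $3W\le12s_{q+1}$. For each $k=1,\dots,q+1$, add $\nu_k$ samples of every path in $T_k$. By (i), the added price is at most the last term of (11).

Let $F_0$ be the span of all paths, let $F_k=\operatorname{span}(Z_k\cup\dots\cup Z_q)$ for $1\le k\le q$, and let $F_{q+1}=\{0\}$. By (ii), Lemma 2 applies to $S^-$ with $q+1$ stages. Whenever $F_{k-1}\ne\{0\}$, we have $\dim F_{k-1}+\ell\le2\ell d_{k-1}$. Thus

$$
\omega(N,S^-)\le(q+1)\sum_{k=1}^{q+1}\frac{\eta}{2(q+1)^2}=\frac\eta2 .
$$

Also $\omega(N,S^+)\le\eta/2$, because $N$ contains the plain design above. Hence $N$ is admissible for $\mathcal A$, which proves the claim.

*Step 4: Integration.* By (8) and (9), the first term of (11) has integral $O(\varepsilon(\lambda+J))$. By (10) and $\sum_{k\le q+1}s_k\le W$, the second has integral

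$$
O\Big(\frac{(q+1)^3\ell\,\varepsilon J^2}{\eta}+J\Big).
$$

Since $q+1\le\log_2(2/\varepsilon)$, this proves (7). ∎

We now sum over levels, phases and epochs. Put $\tau=\ln(n|V|)$, and consider an epoch with $n'\ge1$ slots in $[1,n]$.

If $n'<\sigma^2L^2$, its regret is at most $(K+B)\sigma L\sqrt{n'}$. Otherwise, every phase that is started satisfies

$$
1/\varepsilon\le\sqrt{n'}/(\sigma L). \tag{12}
$$

This is clear for the first phase. A later phase starts only after its predecessor has collected at least $96\sigma^2JL/(2\varepsilon)^2\ge\sigma^2L^2/\varepsilon^2$ samples.

The quantities $\ell$, $J/L$ and $\log_2(2/\varepsilon)$ are all $O(\tau)$. By (6) and Lemma 4, the regret of a good epoch is at most

$$
\Big(K+\frac BW\Big)\sum_{\varepsilon}\sum_{j=0}^{M-1}\phi_\varepsilon(C_j),
$$

where $\varepsilon$ ranges over the dyadic values allowed by (12). This bound does not depend on the queue process. Under (2),

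$$
\mathbb E_U\sum_{j=0}^{M-1}\phi_\varepsilon(C_j)=\frac1W\int_{-W}^1\phi_\varepsilon(c)\,dc .
$$

Using (7), (12), Lemma 3 and $1/W\le M$, the expected regret of the epoch is

$$
O\Big(M(K+BM)\big(\sigma L\sqrt{n'}\,\tau^6+L\tau^2\big)\Big).
$$

There are $O(\tau)$ epochs, and their values of $\sqrt{n'}$ sum to $O(\sqrt n)$. This completes the proof. ∎

### D. Proof of Theorem 2

Consider one level, of width $W\in[\delta,3]$, in a good epoch. Put $A=J\big(96\sigma^2(L+\ell)+1\big)$, so that $\lambda+J\le A/\varepsilon^2$.

If $\varepsilon\ge\delta$, the chosen design costs no more than the plain design. By (F1) and (6), the regret of the phase is at most

$$
\frac A{\varepsilon^2}\Big(K+\frac BW\Big)(2W+\varepsilon)\le\frac{7A(K+B)}{\delta\varepsilon}.
$$

These phases contribute at most $14A(K+B)/\delta^2$.

If $\varepsilon<\delta$, no active interval contains a threshold. All active paths are then safe, and the plain design is used. By (F4) and the first line of (6), each slot has regret at most $3K\varepsilon$. That regret must be zero when $3K\varepsilon<\Delta$. The remaining phases contribute at most

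$$
\sum_{\varepsilon\ge\Delta/(3K)}\frac{3KA}{\varepsilon}\le\frac{18AK^2}{\Delta}.
$$

By time $n$ there are $O(\ln\ln n)$ epochs, and their values of $\ell$ sum to $O(\ln n)$. Sum over the $M$ levels and over the epochs, and add $K+B$ per epoch for the event that it is not good. ∎

### E. Proof of Theorem 3

A *diamond* consists of two parallel branches. Each branch is a link with a Bernoulli weight followed by a link of weight zero.

**Part (a).** Take one diamond followed by a chain of $k$ links, so that $|V|=k+4$. Choose $k$ with $C_1(k+4)<k+1$, and write $C_1|V|=a+y$ with $a\in(0,1)$ and $y\in[0,k]$. Give the chain constant total weight $y$. Give the branches means $a-\alpha$ and $a+\alpha$, in one of the two possible orders.

For small $\alpha$, the two paths lie in levels $0$ and $1$. Set $Q_1=0$ and all other queues to $B$. The gap is $B-2K\alpha/|V|$.

As $\alpha\to0$, the total variation distance between the $n$-slot histories under the two orders tends to zero. The expected number of wrong choices, averaged over the orders, therefore tends to $n/2$. For small enough $\alpha$, one order has regret at least $Bn/3$.

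**Part (b).** Define

$$
M'=\max\Big\{1,\Big\lfloor\frac{1}{36W}\Big\rfloor\Big\},\qquad
\alpha=\min\Big\{\frac1{20}\sqrt{\frac Dn},\ \frac{W}{8M'}\Big\},\qquad
\varepsilon=\frac{\alpha D}{|V|},\qquad s=2W+\varepsilon,
$$

where $|V|=4D+2$. Then $M/72\le M'\le D$, $\alpha\le1/8$, and $\alpha/6\le\varepsilon\le\alpha/4$.

*The network.* Place $D$ diamonds in series. In each, one branch has mean $1/2$ and the other, called *high*, has mean $1/2+\alpha$. The high branches are chosen independently and uniformly, and independently of $U$.

After the last diamond, attach a chain $v_0,\dots,v_D$, where $v_0$ is the end of that diamond. Let $k=\lfloor D/M'\rfloor$. Join each node $v_{ik}$, $0\le i<M'$, to the destination by a link of weight zero. If $M'\ge2$, give every chain link the constant weight $s|V|/k$, which is at most $36WM'\le1$. If $M'=1$, give these links weight zero.

A path that takes exit $i$ and uses $Z$ high branches has mean

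$$
z_0+is+\varepsilon Z/D,\qquad z_0=\frac{D}{2|V|}.
$$

*The queues.* Let $\mathcal U_i$ be the event that a threshold $C_j$ lies in

$$
[z_0+is+3\varepsilon/4,\ z_0+is+\varepsilon].
$$

It has probability $\varepsilon/(4W)$. These $M'$ events are disjoint, because $s\equiv\varepsilon\pmod W$ and $M'\varepsilon<W$.

On $\mathcal U_i$, set $Q_j=0$ and all other queues to $B$. Outside these events, set all queues to zero. On $\mathcal U_i$, level $j$ contains the path with exit $i$ and $Z=D$, and every path in that level has $Z\ge3D/4$. Since $is+\varepsilon\le1/2$, choosing a path with $Z<3D/4$ incurs regret at least $B-K/2\ge B/2$.

*Information per slot.* Fix $U$ and a path, and exchange the two branch means in one diamond. Among the other $D-1$ Bernoulli links on the path, some $\kappa\ge(D-1)/2$ share a mean $a\in\{1/2,1/2+\alpha\}$. Let $b$ be the other value in this set.

By data processing, it suffices to compare $\mathrm{Bin}(\kappa,a)+\mathrm{Ber}(b)$ with $\mathrm{Bin}(\kappa+1,a)$. Their likelihood ratio at $z$ is

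$$
1+\frac{b-a}{a(1-a)}\Big(\frac z{\kappa+1}-a\Big)\ge\frac34 .
$$

The $\chi^2$ divergence of the first law from the second is $\alpha^2/\big(a(1-a)(\kappa+1)\big)$. In the other direction it is at most $4/3$ times as large. Both Kullback–Leibler divergences are therefore at most $12\alpha^2/D$.

*The regret.* By the chain rule and Pinsker's inequality, the exchange changes the law of the $n$-slot history by at most $\sqrt{6n\alpha^2/D}\le1/8$ in total variation. Averaged over the hidden branches, the policy thus takes the high branch of a given diamond in a given slot with probability at most $9/16$.

Hence $\mathbb EZ\le9D/16$ in each slot, and Markov's inequality gives $\mathbb P(Z<3D/4)\ge1/4$. Averaging over $U$ as well, the regret is at least

$$
\frac{M'\varepsilon}{4W}\cdot\frac n4\cdot\frac B2=\Omega\Big(B\min\big\{n,\ M^2\sqrt{Dn}\big\}\Big).
$$

Some fixed choice of the high branches attains at least this average. ∎
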